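# The Rate–Variance Frontier of Stochastic Gradient Methods under Random Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Under random curvature, heavy-ball momentum pays for fast forgetting of its initialization with a larger variance of its average. We determine, up to universal constants, how much of this cost is unavoidable. For quadratic problems with possibly noncommuting random Hessians, the answer depends on one explicit number $\mathcal T$, computed from the spread of the curvature noise over the spectrum. The best forgetting rate has order $1/(\sqrt\kappa+\mathcal T)$, and forgetting at rate $\rho$ costs a fraction of order $\rho\mathcal T$ of the statistical efficiency. A constant-parameter method with $O(\log\kappa)$ momentum buffers attains both bounds. No linear method improves either, whatever its schedule or memory. In high dimension, the resulting oracle complexity is optimal among all algorithms.

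## 1 Introduction

A stochastic gradient method has two tasks. It must forget its starting point, and its average must estimate the minimizer accurately. When the sample Hessians are random, these tasks compete. Fluctuations of the iterate are multiplied by curvature noise and return as additional gradient noise.

Lee, Zummo and Wu (2026, Theorem 6.1) quantify this effect for heavy ball. They consider commuting random Hessians with condition number $\kappa$ and relative variance $\nu$. Forgetting at rate $\rho$ then raises the averaged variance by a relative amount of order at least $\rho\nu\kappa$, and acceleration requires $\nu\lesssim\kappa^{-1/2}$. Their argument uses the two-parameter form of heavy ball, so it does not say whether the cost belongs to the algorithm or to the problem.

We separate the two. In their model the unavoidable cost has order $\rho\nu\sqrt\kappa$. In general it has order $\rho\mathcal T$. For Gaussian regression with batch size $B$ and eigenvalues $\mu\le\lambda_i\le\ell_i$,
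$$
\mathcal T\asymp\frac1B\Big(\sum_{i=1}^d i^{-1/2}(\ell_i/\mu)^{1/4}\Big)^2. \tag{1}
$$
The lower bounds come from one inequality, which divides the gradient calls between reducing the initial error and collecting information about the minimizer.

### 1.1 Related work

Multiplicative noise changes the covariance of constant-step averages (Mou et al., 2020; Suvorikova et al., 2026). Its effect on forgetting has been analyzed for heavy ball and Nesterov's method (Kidambi et al., 2018; Lee, Zummo and Wu, 2026; Wu, 2026). Mohammadi et al. (2022) prove speed–noise trade-offs for two-step methods under additive noise. Each of these results on forgetting concerns a family with a few parameters.

Jain et al. (2018) accelerate streaming least squares with a rate governed by a statistical condition number, and they ask for a lower bound in the stochastic gradient oracle model. Our rate is never worse than theirs and can be better by a power of the dimension. For power-law spectra, Ferbach et al. (2025) and Yarotsky and Velikanov (2025) improve the loss exponents of SGD.

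The closest precedent for our algorithm is Yarotsky (2025). He represents stationary methods by complex contours and uses fractional-order filters to accelerate power-law problems. We treat arbitrary spectra, control the averaged variance, and prove matching lower bounds. Multiple momentum buffers appear in Lucas et al. (2019), and our filter is a lead compensator in the tradition of Bode (1945). Sums of square roots of curvatures also appear in rates for coordinate descent (Allen-Zhu et al., 2016) and zeroth-order methods (Yue et al., 2023).

Rate lower bounds are known for exact gradients (Nemirovski and Yudin, 1983), finite sums (Arjevani and Shamir, 2016), and worst-case smooth losses with minibatches (Woodworth and Srebro, 2021). They do not resolve the dependence on the spectrum or the loss of efficiency. Our reduction of arbitrary algorithms to polynomial ones follows the random-rotation idea used, for example, by Chewi et al. (2023). The analytic tools are classical: Cartan's averaging identity, Schur's eigenvalue inequality, and Carleman's formula.

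### 1.2 Contributions

(i) We construct a constant-parameter momentum method that forgets at any prescribed rate $\rho\lesssim1/(\sqrt\kappa+\mathcal T)$ and loses $O(\rho\mathcal T)$ in efficiency. The analysis uses only second moments and allows noncommuting Hessians (Theorem 3.1).

(ii) We prove matching lower bounds for every linear method, in every dimension and at every batch size (Theorem 4.1).

(iii) We prove a finite-sample lower bound for arbitrary adaptive randomized algorithms. It identifies the oracle complexity of minibatch Gaussian regression in high dimension (Theorem 5.1).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $|e|_A^2=e^\top Ae$, and $|\cdot|_{\rm HS}$ for the Hilbert–Schmidt norm. Also $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\log_+=\max(\log,0)$. Area measure on $\mathbb C$ is $d^2z$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise.

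## 2 Random curvature and linear methods

Let $x_k=(H_k,\varepsilon_k)$ be i.i.d. and square-integrable. The stochastic gradient is
$$
g(\theta,x_k)=H_k(\theta-\theta^\star)+\varepsilon_k,\qquad \mathbb EH_k=A,\quad \mathbb E\varepsilon_k=0,\quad \operatorname{Cov}\varepsilon_k=S.
$$
The matrix $A$ is symmetric with spectrum in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge4$. Let $\Pi_t$ be its spectral projection for $[t,L]$, and put $\mathcal S=\operatorname{tr}(A^{-1}S)$. If the curvature were fixed at $A$, averaged SGD would have risk $\mathbb E|\bar\theta_n-\theta^\star|_A^2\sim\mathcal S/n$.

**Assumption 2.1 (Variance profile).** There is a nonincreasing function $\nu:[\mu,L]\to(0,\infty)$ such that
$$
\mathbb E|\Pi_tA^{-1/2}(H_1-A)e|^2\le\nu(t)|e|_A^2\qquad\text{for all } t\in[\mu,L],\ e\in\mathbb R^d.
$$

Let $\nu_*\le\nu(\mu)$ be the smallest valid constant at $t=\mu$. Let $\sigma$ be any number with $\mathbb E|\Pi_tA^{-1/2}\varepsilon_1|^2\le\sigma^2\nu(t)$ for all $t$. The central quantity of the paper is
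$$
\mathcal T=\Big(\sum_{l=0}^J\sqrt{2^l\nu_l}\Big)^2,\qquad \nu_l=\nu(4^l\mu),\quad J=\lfloor\log_4\kappa\rfloor .
$$

The main example is *Gaussian regression*, with covariates $a\sim N(0,A)$ and independent $N(0,\sigma^2)$ errors. The squared-loss gradient averaged over $B$ fresh samples satisfies
$$
\operatorname{Cov}g(\theta,x_1)=B^{-1}\big[(\sigma^2+|e|_A^2)A+Aee^\top A\big],\qquad e=\theta-\theta^\star. \tag{2}
$$
Scaling the centered single-sample gradient by $B^{-1/2}$ realizes (2) for every real $B>0$. Under (2), the smallest valid constant in Assumption 2.1 lies between $\operatorname{rank}(\Pi_t)/B$ and $(\operatorname{rank}(\Pi_t)+1)/B$. Hence the regression noise level is a valid $\sigma$, and $\sigma^2\nu_*\le2\mathcal S$.

Fix $B>0$ and an envelope $L=\ell_1\ge\dots\ge\ell_d\ge\mu$. Let $\mathcal G$ be the class of problems that satisfy (2) with $\sigma>0$ and whose ordered eigenvalues obey $\mu\le\lambda_i\le\ell_i$. For this class we use the profile
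$$
\nu(t)=2B^{-1}\#\{i:\ell_i\ge t\}.
$$
Writing $\sqrt N\asymp\sum_{i\le N}i^{-1/2}$ and exchanging the sums gives (1).

**Definition 2.1 (Linear method).** A linear method is a recursion
$$
\theta_k=\theta_0-\sum_{j<k}K_{kj}g_j,\qquad g_j=g(\theta_j,x_{j+1}),
$$
with deterministic real coefficients $K_{kj}$.

The coefficients may depend on the class but not on the individual problem. The definition covers heavy ball, Nesterov's method, any number of buffers, scheduled restarts, and all schedules of step size, momentum and batch size.

Following Lee, Zummo and Wu (2026), we couple two runs through the same observations. The *forgetting factor* $q$ is the infimum of the $r$ for which $\|\theta_k-\theta_k'\|_2\le C_rr^k|\theta_0-\theta_0'|$, where $C_r$ may depend on the problem. The *efficiency* is
$$
\operatorname{eff}=\liminf_{n\to\infty}\frac{\mathcal S}{n\,\mathbb E|\bar\theta_n-\theta^\star|_A^2},\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .
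$$
If $q<1$, changing $\theta_0$ changes $\bar\theta_n$ by $O(1/n)$ in $L^2$, so the efficiency does not depend on $\theta_0$.

## 3 Multiscale momentum

Accelerated heavy ball damps every eigendirection at the same slow rate. Directions of large curvature therefore oscillate for a long time and accumulate noise. We add a small amount of damping at each scale of the spectrum.

For a target rate $\rho$, set
$$
\beta=1-4\rho,\qquad \gamma=\frac{(32\rho)^2}{\mu},\qquad \omega_l=32\rho\,2^l,\qquad \alpha_l=\frac15\sqrt{\frac{2^l\nu_l}{\mathcal T}} .
$$
Starting from $y_0=u_{l,0}=0$, iterate
$$
\begin{aligned}
y_{k+1}&=\beta y_k-\gamma\Big(g_k+\sum_{l=0}^J\alpha_l(g_k-u_{l,k})\Big),\\
u_{l,k+1}&=u_{l,k}+\omega_l(g_k-u_{l,k}),\qquad 0\le l\le J,\\
\theta_{k+1}&=\theta_k+y_{k+1}.
\end{aligned}\tag{3}
$$
This is a linear method that stores $J+3$ vectors. Let $Z_k$ be its full state, and let $\bar\theta_{n_0,n}=n^{-1}\sum_{k=n_0+1}^{n_0+n}\theta_k$.

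**Theorem 3.1 (Contraction and averaging error).** Suppose Assumption 2.1 holds and $0<\rho\le c/(\sqrt\kappa+\mathcal T)$.

(i) There is a quadratic norm $|\cdot|_*$ such that, for all pairs of initial states,
$$
\mathbb E|Z_1-Z_1'|_*^2\le(1-\rho)^2|Z_0-Z_0'|_*^2 .
$$
In particular $q\le1-\rho$. Moreover $\sup_k\mathbb E|\theta_k|^2<\infty$.

(ii) Put $\mathcal S_\rho=\mathcal S+C\rho\mathcal T\sigma^2\nu_*$. For all $n_0\ge0$ and $n\ge1$,
$$
\big(\mathbb E|\bar\theta_{n_0,n}-\theta^\star|_A^2\big)^{1/2}\le\Big(1+\frac C{\sqrt{\rho n}}\Big)\sqrt{\frac{\mathcal S_\rho}{n}}+\frac{Ce^{-\rho n_0}}{\rho n}|\theta_0-\theta^\star|_A .
$$
On $\mathcal G$, this gives $\operatorname{eff}\ge1-C\rho\mathcal T$.

Part (i) is geometric moment contraction, the property on which the stationary limit theory of Lee, Zummo and Wu (2026) rests. Appendix A proves the theorem.

To compare with Jain et al. (2018), take $H=aa^\top$ with
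$$
\mathbb E[|a|^2aa^\top]\preceq R^2A,\qquad \mathbb E[(a^\top A^{-1}a)aa^\top]\preceq\tilde\kappa A .
$$
Assumption 2.1 then holds with $\nu(t)=\min(\tilde\kappa,R^2/t)$. Summing two geometric series gives $\sqrt\kappa+\mathcal T\lesssim\sqrt{\tilde\kappa R^2/\mu}$, which is their forgetting time.

## 4 The frontier for linear methods

### 4.1 Forgetting rates and efficiency

**Theorem 4.1 (Cost of forgetting).** Let $\rho>0$. Suppose a linear method has $q\le e^{-\rho}$ and $\sup_k\mathbb E|\theta_k|^2<\infty$ on every problem in $\mathcal G$. Then
$$
\rho\le\frac C{\sqrt\kappa+\mathcal T},
$$
and some problem in $\mathcal G$ has $\operatorname{eff}\le1-c\rho\mathcal T$.

Together with Theorem 3.1, this determines the frontier.

**Corollary 4.1 (Rate–variance frontier).** Among linear methods with bounded second moments, the best forgetting rate on $\mathcal G$ has order $1/(\sqrt\kappa+\mathcal T)$. For $\rho\le c/(\sqrt\kappa+\mathcal T)$, the methods with $q\le e^{-\rho}$ throughout $\mathcal G$ satisfy
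$$
\inf_{\rm methods}\ \sup_{\mathcal G}\ (1-\operatorname{eff})\asymp\rho\mathcal T .
$$

The proof uses the residual polynomial $P_n$, defined by $\mathbb Ee_n=P_n(A)e_0$ with $e_k=\theta_k-\theta^\star$. To a polynomial $P$ we assign the cost
$$
\mathcal C_P(\lambda)=\frac2\pi\int_{\mathbb C}\log_+|P(h)|\,\frac{\lambda^2\,d^2h}{|h-\lambda|^4}.
$$
For a suitable initialization and large $n$, we show that
$$
\sum_{k<n}\frac{\sigma^2}{\sigma^2+\mathbb E|e_k|_A^2}+\frac1B\sum_{i=1}^d\mathcal C_{P_n}(\lambda_i)\le n. \tag{4}
$$
The first sum bounds the effective sample size of the average. The second is large when forgetting is fast, because a polynomial that equals one at zero and is small on $[\mu,L]$ must be large at nearby complex points. The details are in Appendices B and C.1.

### 4.2 Examples

*Commuting curvature.* With $d=1$ and $B=2/\nu$, the class $\mathcal G$ consists of scalar problems with $\operatorname{Var}H=\nu\lambda^2$, and $\mathcal T\asymp\nu\sqrt\kappa$. Conversely, Theorem 3.1 applies to each coordinate of the commuting model of Lee, Zummo and Wu (2026). For methods that must work on all of $[\mu,L]$, the optimal relative variance increase is therefore $\Theta(\rho\nu\sqrt\kappa)$. Acceleration is possible exactly when $\nu=O(1)$. Heavy ball misses both by a factor $\sqrt\kappa$.

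*Batch size.* By (1), a linear method can forget at rate $\kappa^{-1/2}$ on $\mathcal G$, up to constants, exactly when
$$
B\gtrsim\Big(\sum_ii^{-1/2}(\ell_i/L)^{1/4}\Big)^2 .
$$

*Power laws.* Take $\ell_i=i^{-p}$, $\mu=d^{-p}$ and $B=1$. The table lists forgetting times, with constants that depend on $p$.

| Exponent | SGD | Bound of Jain et al. (2018) | Optimal linear method |
|---|---|---|---|
| $1<p<2$ | $d^p$ | $d^{(p+1)/2}$ | $d$ |
| $p=2$ | $d^2$ | $d^{3/2}$ | $d\log^2d$ |
| $p>2$ | $d^p$ | $d^{(p+1)/2}$ | $d^{p/2}$ |

The last column is both an upper and a lower bound, including the factor $\log^2d$.

## 5 Lower bounds for arbitrary algorithms

We now drop linearity. An *algorithm with $n$ calls* chooses queries $\theta_0,\dots,\theta_{n-1}$, observes $g(\theta_k,x_{k+1})$ after each, and returns $\theta_n$. Each choice is an arbitrary measurable function of the earlier answers and a random seed. Memory and computation are unlimited, and the algorithm may know $\sigma$ and the eigenvalues of $A$.

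Taking the origin as the initial guess, consider guarantees of the form
$$
\mathbb E|\theta_n-\theta^\star|_A^2\le b^2|\theta^\star|_A^2+\frac{\mathcal S}m. \tag{5}
$$
Here $b$ is the reduction of the initial error and $m$ is the effective sample size.

**Theorem 5.1 (Oracle lower bound).** Fix $\mu$, $L$, a profile $\nu$, $0<b\le1/4$ and $m>0$. Suppose an algorithm with $n\ge1$ calls satisfies (5) on every Gaussian regression problem, of any dimension and batch size, for which Assumption 2.1 holds. Put $Y=\nu(L)/(48nb\,\nu(\mu))$. Then
$$
n\ge(1-2\sqrt b)\,m+c\,\mathcal T\log_+Y\qquad\text{and}\qquad n\ge c\sqrt\kappa\log_+Y .
$$

The coefficient of $m$ tends to one as $b\to0$. Thus the calls spent on the initial error are subtracted from the effective sample size.

**Corollary 5.1 (Oracle complexity).** There is $b_0=b_0(\kappa,\nu)>0$ such that, for $b\le b_0$ and every $m>0$, the least number of calls that achieves (5) on this class is
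$$
n^\star\asymp m+(\sqrt\kappa+\mathcal T)\log(1/b).
$$
A tail average of (3) attains this order.

The hard problems have $d,B\to\infty$ in a fixed ratio. For a constant profile, the $n$ calls must use $nB\gtrsim d\sqrt\kappa\log(1/b)$ samples, although $d$ noiseless samples would determine $\theta^\star$ if they were observed directly. The proofs are in Appendices C.2 and C.3.

## 6 Conclusion

Fast forgetting has an intrinsic statistical cost under random curvature, and $\mathcal T$ measures it for every spectrum. Heavy ball can exceed this cost by a factor $\sqrt\kappa$. Adding logarithmically many buffers removes the excess.

We have not identified the universal constants. The bound for arbitrary algorithms uses large batches, so at a fixed batch size our optimality statement is limited to linear methods. Nonquadratic objectives and methods that reuse samples remain open.

# Appendix

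## A Proofs for multiscale momentum

### A.1 Response in one eigendirection

Assume $\rho\le1/(64\sqrt\kappa)$ and put $r=1-\rho$. Fix $\lambda\in[\mu,L]$, and let $l=\lfloor\log_4(\lambda/\mu)\rfloor$ and $\Omega=\sqrt{\gamma\lambda}$. Then
$$
32\rho\le\omega_l\le\Omega<2\omega_l,\qquad \Omega\le1/2,\qquad \sum_j\alpha_j=1/5 .
$$
Define
$$
D(z)=\frac{(z-1)(z-\beta)}z,\qquad \Gamma(z)=1+\sum_{j=0}^J\alpha_j\frac{z-1}{z-1+\omega_j},\qquad F=D+\Omega^2\Gamma .
$$
Write $g_k=Ae_k+\zeta_k$, so that $(\zeta_k)$ is a martingale difference sequence. Taking generating functions in (3) gives
$$
e_k=P_k(A)e_0-\sum_{j<k}A^{-1}\tau_{k-j}(A)\zeta_j, \tag{6}
$$
where
$$
\sum_{k\ge0}P_k(\lambda)z^{-k}=\frac{z-\beta}{F(z)},\qquad \sum_{k\ge1}\tau_k(\lambda)z^{-k}=\frac{\Omega^2\Gamma(z)}{F(z)},\qquad P_k=1-\sum_{j=1}^k\tau_j .
$$

**Lemma A.1.** The function $F$ has no zero in $|z|\ge r$, and
$$
\sum_kr^{-2k}\tau_k(\lambda)^2\le\frac{C\omega_l}{\alpha_l},\qquad \sum_kr^{-2k}P_k(\lambda)^2\le\frac C\rho .
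$$

*Proof.* *1. Zeros.* For $|z|\ge r$ we have $|z-1+\omega_j|\ge\omega_j-\rho\ge31\omega_j/32$. Hence $|\Gamma-1|\le1/2$. Also
$$
\operatorname{Im}F(z)=\operatorname{Im}z\,\Big(1-\frac\beta{|z|^2}+\Omega^2\sum_j\frac{\alpha_j\omega_j}{|z-1+\omega_j|^2}\Big), \tag{7}
$$
and $1-\beta/|z|^2\ge2\rho$. So $F$ has no nonreal zero in $|z|\ge r$. For real $z\ge r$ we have $D\ge-8\rho^2>-\Omega^2/2$, so $F>0$. For real $z\le-r$ we have $D\le-1$ and $\Omega^2\Gamma\le3/8$, so $F<0$.

*2. Away from resonance.* Let $z=re^{i\varphi}$ with $|\varphi|\le\pi$, and put $s=|z-1|$. Then
$$
s^2=\rho^2+4r\sin^2(\varphi/2),\qquad s-4\rho\le|z-\beta|\le s+4\rho\le5s .
$$
If $s\le\Omega/4$, then $|D|\le\Omega^2/4$, so $|F|\ge\Omega^2/4$. If $s\ge2\Omega$, then $|D|\ge15s^2/16$, so $|F|\ge s^2/2$.

Thus $|F|\gtrsim\Omega^2+s^2$ outside the window $W=\{\varphi:\Omega/4<s<2\Omega\}$. Since $s\gtrsim|\varphi|$,
$$
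\int_{W^c}\frac{\Omega^4}{|F|^2}\,d\varphi\lesssim\Omega,\qquad \int_{W^c}\frac{|z-\beta|^2}{|F|^2}\,d\varphi\lesssim\frac1\Omega .
$$

*3. At resonance.* The expansion $1/F=z^{-1}+O(z^{-2})$ has real coefficients and converges on $|z|=r$. Its first sine coefficient gives
$$
\int_{-\pi}^\pi\frac{\operatorname{Im}F\,\sin\varphi}{|F|^2}\,d\varphi=\frac\pi r .
$$
The integrand is nonnegative by (7). On $W$ we have $|\sin\varphi|\asymp\Omega$ and $|z-1+\omega_l|\le3\Omega$. So (7) gives $\operatorname{Im}F\sin\varphi\gtrsim\Omega^2(\rho+\alpha_l\Omega)$ there, and
$$
\int_W\frac{d\varphi}{|F|^2}\lesssim\frac1{\Omega^2(\rho+\alpha_l\Omega)} .
$$
Since $|\Gamma|\le3/2$ everywhere and $|z-\beta|\le10\Omega$ on $W$, Parseval's identity gives both bounds. ∎

### A.2 Proof of Theorem 3.1

Lemma A.1 and the choice of $\alpha_l$ give, for a universal $C_1$,
$$
\sum_kr^{-2k}\tau_k(A)^2\preceq C_1\sum_l\frac{\omega_l}{\alpha_l}\Pi_{4^l\mu},\qquad \delta:=C_1\sum_l\frac{\omega_l\nu_l}{\alpha_l}=160C_1\rho\mathcal T . \tag{8}
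$$
Choose $c\le1/64$ so small that $\delta\le1/2$.

*1. Contraction.* Consider the noiseless state recursion in one eigendirection, and an eigenvector whose eigenvalue satisfies $|z|\ge r$. Its buffer coordinates are multiples of its position coordinate $e$, and eliminating them gives $F(z)e=0$. By Lemma A.1 no such eigenvector exists. The noiseless recursion therefore has spectral radius below $r$.

Let $\Delta_k$ be the position difference of two coupled runs from arbitrary states, and let $\Delta_k^0$ be its noiseless counterpart. Then (6) holds for $\Delta_k$, with $\Delta_k^0$ as the first term and $\zeta_j=(H_{j+1}-A)\Delta_j$. Martingale orthogonality, (8) and Assumption 2.1 give
$$
\sum_{k\le n}r^{-2k}\mathbb E|\Delta_k|_A^2\le\sum_{k\ge0}r^{-2k}|\Delta_k^0|_A^2+\delta\sum_{j\le n}r^{-2j}\mathbb E|\Delta_j|_A^2 .
$$
Hence
$$
\sum_{k\ge0}r^{-2k}\mathbb E|\Delta_k|_A^2\le2\sum_{k\ge0}r^{-2k}|\Delta_k^0|_A^2<\infty . \tag{9}
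$$

The buffer differences are obtained from $H_{k+1}\Delta_k$ by geometric filters with ratios $\beta$ and $1-\omega_l$, all below $r$. Therefore
$$
|Z_0-Z_0'|_*^2:=\sum_{k\ge0}r^{-2k}\mathbb E|Z_k-Z_k'|^2
$$
is a finite positive definite quadratic form in $Z_0-Z_0'$. Shifting time by one step proves the contraction in (i).

*2. Noise covariance.* Start at $\theta^\star$ with zero buffers, so that $\mathbb Ee_k=0$. The matrices $V_k=\operatorname{Cov}e_k$ and $S_k=\operatorname{Cov}\zeta_k$ satisfy
$$
S_k=S+\mathbb E[(H_1-A)V_k(H_1-A)^\top],\qquad V_k=\sum_{j=1}^kA^{-1}\tau_j(A)S_{k-j}\tau_j(A)A^{-1}.
$$
By induction, both increase with $k$ in the semidefinite order. Put $f_k=\operatorname{tr}(AV_k)$. Replacing $S_{k-j}$ by $S_k$ and using (8) gives $f_k\le\delta(\sigma^2+f_k)$, so $f_k\le2\delta\sigma^2$.

Together with step 1, this bounds the second moments from every initial state. It also shows that $S_\infty=\lim S_k$ exists and satisfies
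$$
\operatorname{tr}(A^{-1}S_\infty)\le\mathcal S+2\delta\sigma^2\nu_*\le\mathcal S_\rho .
$$

*3. Averaging.* For the run in step 2, (6) gives
$$
\bar\theta_{n_0,n}-\theta^\star=-\frac1n\sum_{j\ge0}A^{-1}Q_j(A)\zeta_j,\qquad Q_j=P_{n_0-j}-P_{n_0+n-j},
$$
where $P_k=1$ for $k\le0$. For each $\lambda$, the sequence $Q_j(\lambda)$ differs from $\mathbf 1\{n_0\le j<n_0+n\}$ by at most $C/\sqrt\rho$ in $\ell^2$, by Lemma A.1. The mean squared $A$-norm of this average is therefore at most $n^{-2}(\sqrt n+C/\sqrt\rho)^2\mathcal S_\rho$.

For a general $\theta_0$, couple with this run. By (9) and Lemma A.1, $\sum_kr^{-2k}\mathbb E|\Delta_k|_A^2\le C|e_0|_A^2/\rho$. Cauchy–Schwarz then gives
$$
\frac1n\sum_{k>n_0}\big(\mathbb E|\Delta_k|_A^2\big)^{1/2}\le\frac{Cr^{n_0}}{\rho n}|e_0|_A .
$$
The triangle inequality proves (ii). On $\mathcal G$, the efficiency bound follows from $\sigma^2\nu_*\le2\mathcal S$. ∎

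## B The cost of a residual polynomial

### B.1 Upper bound by the noise response

**Lemma B.1.** Let $T$ be strictly lower triangular, let $x,y$ be real vectors, and put $\Phi(z)=zy^\top(I-zT)^{-1}x$. Then
$$
\frac2\pi\int_{\mathbb C}\log_+|\Phi(z)|\frac{d^2z}{|z|^4}\le|T|_{\rm HS}^2+|x|^2|y|^2 .
$$

*Proof.* Let $M_\varphi=T+e^{i\varphi}xy^\top$, with eigenvalues $t_j(\varphi)$. Since $\det(I-zT)=1$,
$$
\prod_j\big(1-zt_j(\varphi)\big)=\det(I-zM_\varphi)=1-e^{i\varphi}\Phi(z).
$$
For any complex $w$, the average of $\log|1-e^{i\varphi}w|$ over $\varphi$ is $\log_+|w|$. Take logarithms of moduli in the display and average over both $\varphi$ and $\arg z$. The mean of $\log_+|\Phi|$ on $|z|=R$ then equals the $\varphi$-average of $\sum_j\log_+(R|t_j(\varphi)|)$.

Since $4\int_0^\infty\log_+(R|t|)R^{-3}dR=|t|^2$, the left side of the lemma is the $\varphi$-average of $\sum_j|t_j(\varphi)|^2$. Schur's inequality bounds this sum by $|M_\varphi|_{\rm HS}^2$, whose average is the right side. ∎

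Now fix a strictly lower triangular matrix $K=(K_{kj})_{0\le j,k<n}$ and an output $\hat\theta=\theta_0-\sum_{j<n}\eta_jg_j$. Define
$$
T=\lambda K(I+\lambda K)^{-1},\quad p=(I+\lambda K)^{-1}\mathbf 1,\quad v^\top=\lambda\eta^\top(I+\lambda K)^{-1},\quad P=1-v^\top\mathbf 1 .
$$
All entries are polynomials in $\lambda$ of degree at most $n$, and $P(0)=1$. In an eigendirection with eigenvalue $\lambda$, solving the recursion with $g_j=\lambda e_j+\zeta_j$ gives
$$
e_k=p_ke_0-\lambda^{-1}\sum_jT_{kj}\zeta_j,\qquad \hat e=Pe_0-\lambda^{-1}\sum_jv_j\zeta_j , \tag{10}
$$
where $\hat e=\hat\theta-\theta^\star$.

**Lemma B.2.** Fix $\lambda>0$ and weights $w_0,\dots,w_{n-1}>0$.

(i) We have $(1-P(\lambda))^2\le\big(\sum_jv_j^2w_j\big)\big(\sum_kw_k^{-1}\big)$.

(ii) If $|P(\lambda)|\le1/2$ and $4\sum_jv_j^2w_j\le s$, then
$$
\mathcal C_P(\lambda)\le\sum_k\frac1{w_k}\Big(sp_k^2+\sum_jT_{kj}^2w_j\Big).
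$$

*Proof.* Part (i) is Cauchy–Schwarz. For (ii), put $z=1-h/\lambda$, so that $I+hK=(I+\lambda K)(I-zT)$. The resolvent identity gives
$$
P(h)-P(\lambda)=z\,v^\top(I-zT)^{-1}p ,
$$
with $v,T,p$ evaluated at $\lambda$. Let $W=\operatorname{diag}(w_k)$. Apply Lemma B.1 to the matrix $W^{-1/2}TW^{1/2}$ and the vectors $x=W^{-1/2}p$ and $y=2W^{1/2}v$.

Then $\Phi(z)=2(P(h)-P(\lambda))$, so $|\Phi(z)|\ge|P(h)|$ whenever $|P(h)|\ge1$. The claim follows because $|y|^2\le s$ and $|z|^{-4}d^2z=\lambda^2|h-\lambda|^{-4}d^2h$. ∎

### B.2 Lower bound by the forgetting

Put $R_l=\frac34\,2^l$. For $X\in[1/8,1/4]$, define the test eigenvalues
$$
\lambda^{(0)}=\mu,\qquad \lambda^{(l)}=\mu(1+R_l^2X^2),\quad1\le l\le J .
$$
They increase with $l$ and satisfy $\mu\le\lambda^{(l)}\le4^l\mu$. Let $n_l=\nu_l-\nu_{l+1}$, with $\nu_{J+1}=0$.

**Lemma B.3.** Let $P$ be a polynomial with $P(0)=1$ and $|P|\le b<1$ on $[\mu,L]$. Let $X$ be uniform on a measurable subset of $[1/8,1/4]$ of length at least $1/16$. Put $\bar{\mathcal C}_l=\mathbb E\,\mathcal C_P(\lambda^{(l)})$. Then
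$$
\sum_{l=0}^J\frac{2^l}{\bar{\mathcal C}_l}\le\frac C{\log(1/b)},\qquad \sum_{l=0}^Jn_l\bar{\mathcal C}_l\ge c\,\mathcal T\log(1/b).
$$

*Proof.* By scaling, take $\mu=1$. For $z=x+iy$ in the closed upper half-plane, put $U(z)=\log_+|P(1+z^2)|$. This function is continuous, nonnegative and subharmonic. It vanishes near the real segment $|x|\le\sqrt{\kappa-1}$, and $\sqrt{\kappa-1}\ge1.1R_J$. The substitution $h=1+z^2$ gives, for real $t$,
$$
\mathcal C_P(1+t^2)=\frac8\pi\int_{y>0}U(z)\frac{(1+t^2)^2|z|^2}{|z^2-t^2|^4}\,d^2z . \tag{11}
$$

*1. Means on half-circles.* Let $\mathbb D_R$ be the upper half-disc of radius $R\le\sqrt{\kappa-1}$, and let $\varpi$ be the positive measure $\Delta U$. Define
$$
a(R)=\frac1R\int_0^\pi U(Re^{i\varphi})\sin\varphi\,d\varphi,\qquad M(R)=\int_{\mathbb D_R}y\,d\varpi .
$$
Green's identity with the harmonic function $y(|z|^{-2}-R^{-2})$ gives Carleman's formula
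$$
a(R)=\frac12\int_{\mathbb D_R}y\,(|z|^{-2}-R^{-2})\,d\varpi .
$$
So $a$ is nondecreasing. If $2R\le\sqrt{\kappa-1}$, the same formula gives
$$
M(R)\le\tfrac83R^2\big(a(2R)-a(R)\big). \tag{12}
$$

Let $U_R$ be the harmonic function on $\mathbb D_R$ with the boundary values of $U$. The Poisson kernel of the arc is
$$
\frac{2Ry\,(R^2-|z|^2)\sin\varphi}{\pi\,|Re^{i\varphi}-z|^2|Re^{-i\varphi}-z|^2}.
$$
Therefore
$$
U_R(z)\asymp y\,a(R)\qquad\text{for }|z|\le2R/3. \tag{13}
$$

Take $R=R_1=3/2$. The subharmonic function $\log|P(1+z^2)|$ vanishes at $z=i$. It is at most $\log b$ on the diameter and at most $U$ on the arc. The harmonic measure of the diameter at $i$ is a positive constant, so $0\le c\log b+U_{R_1}(i)$. By (13),
$$
a(R_1)\gtrsim\log(1/b). \tag{14}
$$

*2. A bound at every scale.* Let $R=R_l$ with $l\ge1$, and let $t=RX$. On $R\le|z|\le1.1R$, the kernel in (11) is at least $cR^{-2}$. Since $a$ is nondecreasing, the integral of $U$ over this half-annulus is at least $cR^3a(R)$. The same argument applies with $t=0$ and $R=R_1$. Thus
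$$
\bar{\mathcal C}_l\gtrsim2^la(R_l)\quad(1\le l\le J),\qquad \bar{\mathcal C}_0\gtrsim a(R_1). \tag{15}
$$

*3. A better bound when $a$ grows slowly.* Let $1\le l<J$ and $R=R_l$, and put $\delta=a(2R)/a(R)-1$. Since $a(R)>0$, we have $M(R)>0$, and so $\delta>0$ by (12).

By the Riesz decomposition (Ransford, 1995), $U_R-U$ is the Green potential of $\varpi/2\pi$ in $\mathbb D_R$. The Green function of $\mathbb D_R$ is at most that of the half-plane, and the latter satisfies
$$
\int_{\mathbb R}\log\Big|\frac{x+iy-\bar z'}{x+iy-z'}\Big|\,dx=2\pi\min(y,\operatorname{Im}z').
$$
Hence the nonnegative function $U_R-U$ has integral at most $M(R)$ along every horizontal chord of $\mathbb D_R$.

The density of $RX$ is at most $16/R$. For $|u|\le y\le R/16$, (12) and (13) therefore give
$$
\mathbb E\,U(RX+u+iy)\ge a(R)\,(c_0y-43R\delta)
$$
with a universal $c_0>0$. At $z=t+u+iy$ with $t=RX$, the kernel in (11) is at least $cR^2y^{-4}$.

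Put $y_0=86R\delta/c_0$. If $\delta$ is below a universal constant, then $2y_0\le R/16$. Integrating over $|u|\le y$ and $y_0\le y\le2y_0$ gives
$$
\bar{\mathcal C}_l\gtrsim R^2a(R)\int_{y_0}^{2y_0}\frac{dy}{y^2}\asymp\frac{R\,a(R)}\delta .
$$
For larger $\delta$ we use (15). In both cases,
$$
\frac{2^l}{\bar{\mathcal C}_l}\lesssim\frac\delta{(1+\delta)\,a(R_l)}=\frac1{a(R_l)}-\frac1{a(R_{l+1})}.
$$

*4. Summation.* These bounds telescope. By (15), the terms $l=0$ and $l=J$ are each at most $C/a(R_1)$. The first claim follows from (14).

Cauchy–Schwarz now gives $\sum_ln_l\bar{\mathcal C}_l\gtrsim\big(\sum_l\sqrt{2^ln_l}\big)^2\log(1/b)$. The second claim follows because
$$
\sqrt{\mathcal T}\le\sum_l\sum_{j\ge l}\sqrt{2^ln_j}\le4\sum_j\sqrt{2^jn_j}.\qquad∎
$$

## C Proofs of the lower bounds

We use two classical facts about a real polynomial $P$ of degree at most $n$ (Borwein and Erdélyi, 1995).

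- *Chebyshev's bound.* If $P(0)=1$, then $\max_{[\mu,L]}|P|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^n\ge e^{-4n/\sqrt\kappa}$.
- *Remez's inequality.* If $|P|\le M$ on a subset of an interval with relative measure at least $1-\epsilon$, then $|P|\le M\big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\big)^n$ on the whole interval.

### C.1 Proof of Theorem 4.1

*1. Uniform decay.* Every $\lambda\in[\mu,L]$ is an eigenvalue of some problem in $\mathcal G$. Taking means in the forgetting bound shows that $\sup_ne^{3\rho n/4}|P_n(\lambda)|<\infty$ for each such $\lambda$. The sets on which this supremum is at most $M$ increase to $[\mu,L]$ as $M\to\infty$. Remez's inequality therefore gives
$$
\max_{[\mu,L]}|P_n|\le e^{-\rho n/2}\qquad\text{for all large }n .
$$
Chebyshev's bound then gives $\rho\le8/\sqrt\kappa$.

*2. A hard problem.* For $X\in[1/8,1/4]$, take $\sigma=1$ and $A=\operatorname{diag}(\lambda_i)$, where $\lambda_i=\lambda^{(l)}$ for $l=\lfloor\log_4(\ell_i/\mu)\rfloor$. This defines a problem in $\mathcal G$ in which $\lambda^{(l)}$ has multiplicity $Bn_l/2$. Consider the inequality
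$$
\frac1B\sum_i\mathcal C_{P_n}(\lambda_i)\ge c_1n\rho\mathcal T . \tag{16}
$$
If $c_1$ is a small universal constant and $n$ is large, Lemma B.3 shows that (16) cannot fail on a set of $X$ of length $1/16$. It therefore holds on a set of length at least $1/16$. Consequently some $X$ satisfies (16) for infinitely many $n$. Fix this $X$.

*3. Proof of (4).* Put $w_k=1+\mathbb E|e_k|_A^2$ and $I_n=\sum_{k<n}w_k^{-1}$. By (2), $\mathbb E\zeta_{k,i}^2\ge\lambda_iw_k/B$. Let $s_i=B\lambda_ie_{0,i}^2$. Orthogonality in (10) gives, for every output,
$$
B\lambda_i\mathbb Ee_{k,i}^2\ge s_ip_k^2+\sum_jT_{kj}^2w_j,\qquad B\lambda_i\mathbb E\hat e_i^2\ge\sum_jv_j^2w_j, \tag{17}
$$
with all polynomials evaluated at $\lambda_i$.

The number $\limsup_n\|e_n\|_2$ is finite, and it does not depend on $\theta_0$ because $q<1$. Choose $\theta_0$ so that every $|e_{0,i}|$ exceeds twice this number. For large $n$, the output $\hat\theta=\theta_n$ then meets the conditions of Lemma B.2(ii) with $s=s_i$. Summing over $i$ and using (17),
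$$
\frac1B\sum_i\mathcal C_{P_n}(\lambda_i)\le\sum_{k<n}\frac{w_k-1}{w_k}=n-I_n .
$$

*4. Efficiency.* Now take the output $\hat\theta=\bar\theta_n$. Its residual polynomial $n^{-1}\sum_{k=1}^nP_k$ tends to zero at each $\lambda_i$. Lemma B.2(i) and (17) give
$$
\mathbb E|\bar\theta_n-\theta^\star|_A^2\ge(1-o(1))\frac d{BI_n}=(1-o(1))\frac{\mathcal S}{I_n}.
$$
With (16) and step 3, this yields $\operatorname{eff}\le\liminf I_n/n\le1-c_1\rho\mathcal T$. Since $\operatorname{eff}\ge0$, we also obtain $\rho\le1/(c_1\mathcal T)$. Combining this with step 1 proves the rate bound. ∎

### C.2 Proof of Theorem 5.1

*1. A random problem.* Let $X$ be uniform on $[1/8,1/4]$, and let $\pi_{\rm arc}$ be the arcsine law on $[\mu,L]$. Define a probability measure $\pi_*$ by
$$
\bar\nu\,\pi_*=\frac13\Big(\sum_ln_l\operatorname{Law}(\lambda^{(l)})+\nu(L)\,\pi_{\rm arc}\Big),\qquad \bar\nu=\frac{\nu(\mu)+\nu(L)}3 .
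$$
Then $\bar\nu\,\pi_*([t,L])\le2\nu(t)/3$ and $\pi_*\ge\frac{\nu(L)}{2\nu(\mu)}\pi_{\rm arc}$.

Let the integer $B$ tend to infinity with $n$ fixed, and put $d=\lfloor\bar\nu B\rfloor$. Let $\Lambda$ be diagonal, with the $(i-\frac12)/d$ quantiles of $\pi_*$ as entries. At most $d\pi_*([t,L])+1$ entries lie in $[t,L]$. So Gaussian regression with this spectrum satisfies Assumption 2.1 once $B\ge6/\nu(L)$.

Take a Haar orthogonal matrix $O$ and an independent $\xi_{-1}\sim N(0,I_d)$, and set
$$
A=O\Lambda O^\top,\qquad \theta^\star=d^{-1/2}O\Lambda^{-1/2}\xi_{-1},\qquad \sigma^2=bm/\bar\nu .
$$
Here $\mathbb E|\theta^\star|_A^2=1$ and $\mathcal S\le bm$. Averaging (5) gives
$$
\mathbb E|e_n|_A^2\le b+b^2. \tag{18}
$$
From now on, vectors are expressed in the eigenbasis of $A$. We generate the samples in that basis, independently of $O$.

*2. The queries.* The interaction uses $O$ only through a sequence of products: $O^\top$ is applied to a query, and $O$ is applied to a gradient. Each input is determined by the earlier products and by variables independent of $O$. By Haar invariance, $O$ remains conditionally uniform among the orthogonal matrices consistent with the earlier products.

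Let $E_k=\operatorname{span}(\theta_j,g_j:j<k)$. It follows that the component of $\theta_k$ orthogonal to $E_k$, if nonzero, has a conditionally uniform direction in $E_k^\perp$. If the component is zero, draw such a direction independently. Multiply this direction by an independent chi variable with $\dim E_k^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $E_k$.

The result is a vector $\psi_k\sim N(0,I_d)$, independent of the past, with $\theta_k\in E_k+\mathbb R\psi_k$. By induction,
$$
\theta_k\in\operatorname{span}(\psi_0,\dots,\psi_k,g_0,\dots,g_{k-1}),\qquad0\le k\le n. \tag{19}
$$

*3. The gradients.* Put $w_k=\sigma^2+|e_k|_A^2$, which is now random, and $u=\Lambda^{1/2}e_k/\sqrt{w_k}$, so that $|u|<1$. Given the past, the $B$ residuals in the next batch are independent $N(0,w_k)$ variables. Conditioning the Gaussian covariates on these residuals gives
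$$
g_k=\chi\Lambda e_k+\sqrt{\chi w_k/B}\;\Lambda^{1/2}(I-uu^\top)^{1/2}\xi_k .
$$
Here $B\chi\sim\chi^2_B$ and $\xi_k\sim N(0,I_d)$ are independent of each other and of the past.

We have $(I-uu^\top)^{1/2}=I-\vartheta uu^\top$ for some $\vartheta\in(0,1]$, and $\sqrt{w_k}\Lambda^{1/2}u=\Lambda e_k$. Hence
$$
g_k=\big(\chi-\vartheta\sqrt{\chi/B}\,u^\top\xi_k\big)\Lambda e_k+\sqrt{\chi w_k/B}\,\Lambda^{1/2}\xi_k .
$$
Both $\chi$ and the first coefficient tend to one in probability. With probability tending to one, $g_k$ is therefore a scalar multiple of
$$
\Lambda e_k+\zeta_k,\qquad\text{where}\quad \zeta_k=(1+o_{\mathbb P}(1))\sqrt{w_k/B}\,\Lambda^{1/2}\xi_k
$$
and the factor $1+o_{\mathbb P}(1)$ is scalar. The $2n+2$ vectors $\xi_{-1},\psi_0,\xi_0,\dots,\xi_{n-1},\psi_n$ are i.i.d. standard Gaussian.

*4. Reduction to polynomials.* By (19), there are random coefficients $K_{kj}$ with
$$
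\theta_k+\sum_{j<k}K_{kj}(\Lambda e_j+\zeta_j)\in\operatorname{span}(\psi_0,\dots,\psi_n).
$$
Define $T,p,v,P$ from these coefficients, with $\eta_j=K_{nj}$. Solving as in (10), for $k<n$,
$$
\Lambda^{1/2}e_k=-\frac{p_k(\Lambda)\xi_{-1}}{\sqrt d}-\sum_jT_{kj}(\Lambda)\Lambda^{-1/2}\zeta_j+\Lambda^{1/2}\sum_jQ_{kj}(\Lambda)\psi_j ,
$$
where the $Q_{kj}$ are polynomials of degree at most $n$. For $k=n$, the same identity holds with $P$ and $v_j$ in place of $p_k$ and $T_{kj}$.

The coefficients depend on the data, so we need a bound that is uniform in them. All the functions of $\Lambda$ above lie in the fixed finite-dimensional space $\mathcal P$ of polynomials in $\sqrt\lambda$ of degree at most $2n+1$. Denote the $2n+2$ Gaussian vectors by $G_j$. For $f,f'\in\mathcal P$, Chebyshev's inequality gives
$$
d^{-1}G_i^\top f(\Lambda)f'(\Lambda)G_j\to\mathbf 1\{i=j\}\int ff'\,d\pi_*\qquad\text{in probability.}
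$$
The limiting Gram matrix is positive definite because $\pi_*$ has infinite support. Hence
$$
d^{-1}\Big|\sum_jf_j(\Lambda)G_j\Big|^2=(1+o_{\mathbb P}(1))\sum_j\int f_j^2\,d\pi_* ,
$$
uniformly over all choices of $f_j\in\mathcal P$.

Fix $\epsilon\in(0,1/5)$ and discard the nonnegative contributions of the $\psi_j$. With probability tending to one,
$$
\begin{aligned}
w_k-\sigma^2&\ge(1-\epsilon)\int\Big(p_k^2+\bar\nu\sum_jT_{kj}^2w_j\Big)d\pi_*\qquad(k<n),\\
|e_n|_A^2&\ge(1-\epsilon)\int\Big(P^2+\bar\nu\sum_jv_j^2w_j\Big)d\pi_* .
\end{aligned}\tag{20}
$$
By (18) and Markov's inequality, $|e_n|_A^2\le(1+\epsilon)(b+b^2)$ with probability at least $\epsilon/(1+\epsilon)$. For large $B$, we may fix one outcome on which both events occur. On this outcome,
$$
\int\Big(P^2+\bar\nu\sum_jv_j^2w_j\Big)d\pi_*\le b':=\frac{1+\epsilon}{1-\epsilon}(b+b^2)\le2b. \tag{21}
$$

*5. Counting the calls.* Let $I_n=\sum_{k<n}\sigma^2/w_k\le n$. The triangle inequality in $L^2(\pi_*)$, Lemma B.2(i) and (21) give
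$$
(1-\sqrt{b'})^2\le\int(1-P)^2d\pi_*\le\frac{b'I_n}{\bar\nu\sigma^2}=\frac{b'I_n}{bm}.
$$
Thus $I_n\ge m_\epsilon:=mb(1-\sqrt{b'})^2/b'$. As $\epsilon\to0$,
$$
m_\epsilon\to m\big((1+b)^{-1/2}-\sqrt b\big)^2\ge(1-2\sqrt b)\,m .
$$
This proves the theorem when $Y\le1$.

Suppose $Y>1$. For a polynomial $Q$ of degree at most $n$, its Chebyshev expansion and Cauchy–Schwarz give $\max_{[\mu,L]}Q^2\le(2n+1)\int Q^2d\pi_{\rm arc}$. So (21) implies
$$
P^2+\bar\nu\sum_jv_j^2w_j\le\frac{12nb\,\nu(\mu)}{\nu(L)}=\frac1{4Y}\qquad\text{on }[\mu,L].
$$
Chebyshev's bound gives $n\ge\frac18\sqrt\kappa\log Y$.

Lemma B.2(ii) now applies at every $\lambda\in[\mu,L]$ with $s=1/\bar\nu$. Combining it with Lemma B.3 and (20) gives
$$
c\,\mathcal T\log Y\le\bar\nu\int\mathcal C_P\,d\pi_*\le\frac1{1-\epsilon}\sum_{k<n}\frac{w_k-\sigma^2}{w_k}\le\frac{n-m_\epsilon}{1-\epsilon}.
$$
Letting $\epsilon\to0$ completes the proof. ∎

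### C.3 Proof of Corollary 5.1

For the upper bound, run (3) from $\theta_0=0$ with $\rho=c/(\sqrt\kappa+\mathcal T)$. Then $\mathcal S_\rho\le C\mathcal S$. Discard $\lceil\rho^{-1}\log(1/b)\rceil$ iterates and average the next $\lceil C'(m+\rho^{-1})\rceil$. For a large universal $C'$, the two terms in Theorem 3.1(ii) are at most $\sqrt{\mathcal S/(2m)}$ and $b|\theta^\star|_A/\sqrt2$. This gives (5).

For the lower bound, Theorem 5.1 gives $n\ge m/2$ when $b\le1/16$. If $n\ge(\sqrt\kappa+\mathcal T)\log(1/b)$, nothing more is needed. Otherwise $Y\ge b^{-1/2}$ once $b\le b_0(\kappa,\nu)$, and the two inequalities of Theorem 5.1 give $n\gtrsim(\sqrt\kappa+\mathcal T)\log(1/b)$. ∎
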